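# Tight Round Bounds for Witnessed Massively Parallel Shortest Path Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Distances in weighted undirected graphs can be approximated within a constant factor in $O(\log\log\log n)$ rounds when all machines have near-linear memory (Bui et al., 2024). In the *heterogeneous* regime, where only one machine does, $O(\log^2\log n)$ rounds suffice (Chang and Quek, 2026).

We prove lower bounds for a restricted class of algorithms, which we call *witnessed*. On inputs of weighted diameter at most $\log n$, the state of each machine in such an algorithm survives the deletion of any edges outside a small set. Local computation, encoding and routing are otherwise arbitrary, and any polynomial number of machines is allowed.

Our main result is that a witnessed $R$-round algorithm in near-linear MPC or the congested clique has approximation ratio $\Omega((\log n)^{10^{-R-1}})$, even for a single distance. A constant ratio therefore requires $\Omega(\log\log\log n)$ rounds. Witnessed heterogeneous algorithms require $\Omega(\log\log n)$ rounds. On graphs of weighted diameter at most $\log n$, which include our hard instances, we match both round bounds with witnessed MPC algorithms.

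For all-pairs distances, we also extend the heterogeneous lower bound to arbitrary algorithms, assuming a strengthening of the 1-vs-2-cycles conjecture that we introduce.

## 1 Introduction

The round complexity of approximating shortest paths in the *Massively Parallel Computation (MPC)* model has fallen from polylogarithmic to doubly and even triply logarithmic. We study whether the remaining iterated logarithms are necessary.

**The MPC Model.** The input is an undirected $n$-vertex graph with polynomially bounded positive integer weights. Machines exchange messages in synchronous rounds, and each sends and receives at most as many words as it can store. In the *near-linear* regime, every machine stores $\tilde O(n)$ words. In the *heterogeneous* regime [FHO22], one machine stores $\tilde O(n)$ words and the others store $O(n^\gamma)$, for a constant $\gamma<1$.

We allow $n^C$ machines, for any constant integer $C$, and a shared random seed. Each pair of vertices has its own machine, which initially holds the corresponding edge if it exists. One extra round produces any other fixed or hashed placement, including that of the congested clique.

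**Approaches in the Two Regimes.** Bui, Chandra, Chang, Dory and Leitersdorf [BCC+24] compute $O((\log n)^{2^{-r}})$-approximate all-pairs shortest paths (APSP) in $O(r)$ congested clique rounds. They reach a constant ratio in $O(\log\log\log n)$ rounds and ask the following.

> **Question 1.** Do constantly many rounds suffice for a constant approximation when all machines have near-linear memory?

Chang and Quek [CQ26] construct constant-approximate single-source oracles in $O(\log^2\log n)$ heterogeneous rounds. They note that quadratic total memory makes the faster algorithm of [BCC+24] available in the near-linear regime, and leave the heterogeneous analogue open.

> **Question 2.** How much can additional total memory speed up heterogeneous algorithms?

**Witnessed Algorithms.** A superconstant lower bound for all MPC algorithms with polynomially many machines would separate $\mathsf{NC}^1$ from $\mathsf P$ [RVW18]. A similar obstacle exists in the congested clique [DKO14]. We therefore restrict the algorithms.

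The *view* of a machine at time $r\ge1$ is the list of messages it receives in round $r$, labelled by sender. Retained memory counts as a message to oneself. The view at time $0$ is the machine's input.

Fix the seed and an input $G$. A set $W\subseteq E(G)$ is a *witness* for a view if that view is the same on every spanning subgraph of $G$ containing $W$.

**Definition 1.1 (Witnessed Algorithms).** An algorithm is *witnessed* if, for some $K=2^{(\log n)^{o(1)}}$, the following holds with high probability on every input of weighted diameter at most $\log n$.

- *Near-linear regime and congested clique:* Every view has a witness of at most $Kn$ edges.
- *Heterogeneous regime:* At each time there is a set $W_0$ of at most $Kn$ edges such that the view of every machine $M$ has a witness $W_0\cup W_M$ with $|W_M|\le Kn^\gamma$.

On these inputs, a stored distance is realised by a path of at most $\log n$ edges, and deleting other edges cannot shorten it. Section 6 shows that the class supports graph exponentiation, $k$-nearest hopsets, path enumeration, skeleton graphs and spanners.

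The class does not, in general, support exact counting or linear sketches. We do not claim that published implementations, which balance load by sorting and prefix sums, are witnessed as written. Our implementation uses sampling and hashing instead.

### 1.1 Our Contributions

In the *$s$–$t$ distance problem*, all machines know $s$ and $t$, and a designated machine outputs an approximation of $d_G(s,t)$. Lower bounds for this problem also apply to APSP, and to the preprocessing time plus query time of an oracle.

**Theorem 1 (Near-Linear MPC).** *A witnessed near-linear MPC algorithm that w.h.p. computes an $\alpha$-approximation of weighted $s$–$t$ distance in $R$ rounds has*
$$\alpha=\Omega\big((\log n)^{10^{-R-1}}\big).$$
*In particular, $\alpha=O(1)$ requires $R=\Omega(\log\log\log n)$, also for witnessed congested clique algorithms. This holds on graphs of weighted diameter at most $\log n$.*

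This answers Question 1 negatively for witnessed algorithms on weighted graphs. It matches the entire trade-off of [BCC+24], up to a constant factor in the number of rounds.

**Theorem 2 (Heterogeneous MPC).** *Fix $\varepsilon\in(0,1)$. A witnessed heterogeneous MPC algorithm that w.h.p. computes a $(\log n)^{1-\varepsilon}$-approximation of $s$–$t$ distance requires $\Omega(\log\log n)$ rounds. This holds on unweighted graphs of diameter at most $\log n$.*

**Theorem 3 (Matching Algorithms).** *On graphs of weighted diameter at most $\log n$, witnessed algorithms with polynomially many machines w.h.p. compute $O(1)$-approximate APSP in $O(\log\log\log n)$ near-linear rounds, and exact APSP in $O(\log\log n)$ heterogeneous rounds.*

Thus, for witnessed algorithms, many large machines are exponentially faster than one.

For APSP, the restriction in Theorem 2 can be exchanged for an assumption. The following conjecture adds one large machine to the 1-vs-2-cycles problem. We do not know how to derive it from the standard conjecture.

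**Conjecture 1.2 (1-vs-2 Cycles with a Helper).** Fix $\beta,\gamma\in(0,1)$ and let $Q=2^{\lceil(\log N)^\beta\rceil}$. With one machine of memory $O(N/Q)$ and $\mathrm{poly}(N)$ machines of memory $O(N^\gamma)$, distinguishing an $N$-cycle from two $(N/2)$-cycles with probability $2/3$ requires $\Omega(\log Q)$ rounds.

In other words, halving the cycles until they fit on the helper is conjectured to be optimal.

**Theorem 4 (Arbitrary Heterogeneous Algorithms).** *With polynomial total memory, $O(1)$-approximate APSP can be computed w.h.p. in $O(\log\log n)$ heterogeneous rounds. Assuming Conjecture 1.2, no algorithm with polynomial total memory achieves ratio $(\log n)^{1-\varepsilon}$ in $o(\log\log n)$ heterogeneous rounds, for any fixed $\varepsilon\in(0,1)$, even on unweighted graphs.*

### 1.2 Related Work

**Algorithms.** Dory and Matar [DM24] gave $\mathrm{poly}(\log\log n)$-round heterogeneous algorithms for unweighted graphs. Cho, Dory, Maus and de Vos [CDMV26] derandomised these algorithms and that of [BCC+24].

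**Lower Bounds.** Restricted MPC algorithms were studied by Beame, Koutris and Suciu [BKS13], who proved bounds for tuple-based join algorithms, and by Ghaffari, Kuhn and Uitto [GKU19], who proved conditional bounds for component-stable algorithms with sublinear memory. Neither work addresses distance approximation with near-linear machines.

Assadi, Hoppenworth and Sundaresan [AHS25] showed that constant-approximate $s$–$t$ distance needs $\Omega(\log n/\log\log n)$ semi-streaming passes. That bound does not transfer to our setting, as Theorem 3 shows.

### 1.3 Organisation

Section 2 fixes notation and tools, and Section 3 outlines the arguments. Section 4 proves Theorem 1. Section 5 proves Theorems 2 and 4, and Section 6 proves Theorem 3.

## 2 Preliminaries

### 2.1 Notation

Logarithms are base two, $[k]=\{1,\dots,k\}$, and $n$ is sufficiently large. *With high probability* (w.h.p.) means with probability at least $1-1/n$. An $\alpha$-approximation of $d$ lies in $[d,\alpha d]$. In lower bounds we round $\alpha$ up to an integer.

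We write $\omega(u,v)$ for edge weights, with $\omega(u,u)=0$ and $\omega(u,v)=\infty$ for non-edges. A Boolean variable is *relevant* to a function if flipping it changes the function's value at some input.

### 2.2 Useful Tools

**Lemma 2.1.** *If $v^{1/g}\ge2$, there is a bipartite graph with $v$ vertices on each side, girth greater than $g$, and at least $v^{1+1/g}/2$ edges.*

*Proof.* Include each edge independently with probability $v^{1/g-1}$. The expected number of cycles of length at most $g$ is at most $\sum_{i=4}^g v^{i/g}/i\le v/2$. Delete one edge from each. ∎

The following results are needed only for Theorems 3 and 4.

- **Sorting** takes $O(1)$ rounds on machines of memory $O(n^\gamma)$ [GSZ11].
- **Spanners** of stretch $O(h)$ and size $\tilde O(n^{1+1/h})$, for $h\le\log n$, take $O(1)$ heterogeneous rounds w.h.p. [DFKL21, FHO22].
- **The greedy spanner** of an unweighted $v$-vertex graph keeps an edge unless the previously kept edges join its ends within $2h-1$ hops. It has $O(v^{1+1/h})$ edges [ADD+93].
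- **Distance labels** of $\tilde O(hv^{1/h})$ words per vertex can be computed for any $v$-vertex graph. Two labels determine a $(2h-1)$-approximate distance [TZ05].
- **A maximal independent set** of a cycle with identifiers in $[N]$ is computable from neighbourhoods of radius $O(\log^*N)$ [CV86].

## 3 Technical Overview

Both unconditional lower bounds plant a short $s$–$t$ path $P$ in a random graph. We treat the edges of $P$ as variables and track which ones are relevant to each view.

### 3.1 The Near-Linear MPC Model

Hiding $P$ in an ordinary random graph fails. If the degree is $D$ and $P$ has $H$ edges, a distance gap requires $D^H<n$. But $D^H$ near-linear machines can enumerate all $H$-edge paths in constantly many rounds.

We use a hierarchy of paths called *links*. A level-$j$ link is a chain of level-$(j-1)$ links and heavier *level-$j$ edges*. Each level-$j$ edge lies in a small gadget of high girth. Together, these gadgets have far more edges than one machine can hold.

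The gadgets are connected by many decoy level-$(j-1)$ links, each missing at least half of its heaviest edges. High girth makes a decoy too long to use. A machine that depends on only a few level-$(j-1)$ edges of $P$ cannot distinguish the links of $P$ from decoys. It therefore cannot locate the level-$j$ edges of $P$. This limits progress to one level per round.

The girth at each level must exceed the length blow-up of all higher levels. Greater girth forces sparser gadgets, which in turn require longer links to defeat enumeration. Each additional level raises the parameters to a constant power. They must remain below $\log n$, which allows $\Theta(\log\log\log n)$ levels.

### 3.2 The Heterogeneous MPC Model

Here an ordinary random graph suffices. The common witness $W_0$ misses every piece of $P$ that is detached from $s$ and $t$, and an individual machine finds only $O(1)$ such pieces. The number of relevant edges can then grow by only a constant factor per round.

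### 3.3 Comparison with Prior Work

Tracking dependence on a planted path is an idea of Rossman [Ros14], who used it for bounded-depth formulas. Our counting of witness edges resembles Razborov's proof of the switching lemma [Raz95], and witnesses are analogous to bases in sampling lemmas [GW01]. The heterogeneous instance resembles the superimposed pointer-chasing instances of [AHS25]. The main new ingredient is the weighted hierarchy, together with the argument that removes one level per round.

Section 6 adapts the algorithm of [BCC+24], including the building blocks used in [CQ26], and the spanner construction of [DFKL21]. Its new content is the witness bound.

## 4 The Near-Linear MPC Model

Consider a witnessed $\alpha$-approximation algorithm with $R\ge1$ rounds. For $0\le j\le R$, set
$$a=\max\{24,\ 2C+4,\ 5\alpha\},\qquad a_j=a^{10^{R-j}},\qquad q_j=a_j^3,\qquad h_j=a_j^4.$$
We derive a contradiction from the assumption
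$$a_0^6\le\log n.\tag{1}$$
Since $a=O(\alpha)$, this proves Theorem 1.

### 4.1 Construction

**Parameters.** Let $N_0=\lfloor n/\log n\rfloor$. For $1\le j\le R$, define:

- $k_j$, the largest power of two not exceeding $n^{1/a_j^2}$;
- $m_j$, the largest integer with $k_j^{m_j+1}\le N_{j-1}$;
- $b_j=6a_j$ and $N_j=k_j^{m_j-b_j}/2$.

**Claim 4.1.** *For $1\le j\le R$,*
$$k_j\ge\max\{n^{1/(2a_j^2)},\ K,\ 2^{q_j+2m_j+1}\},\qquad k_j^{m_j}\ge n/k_j^3,\qquad b_j<m_j\le2a_j^2.$$

*Proof.* By (1), $a_j\le(\log n)^{1/60}$. Hence
$$\log k_j\ge\frac{\log n}{2a_j^2}\ge\tfrac12(\log n)^{29/30}.$$
This gives $m_j\le2a_j^2$ and all three lower bounds on $k_j$.

We show by induction that $N_{j-1}\ge n/k_j$, which is clear for $j=1$. Maximality of $m_j$ then gives $k_j^{m_j}\ge n/k_j^3$, so
$$N_j\ge n/k_j^{b_j+4}\ge n^{1-7/a_j}>1.$$
Thus $m_j>b_j$. For $j<R$ we have $7/a_j\le1/(2a_{j+1}^2)$, so $N_j\ge n/k_{j+1}$. ∎

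By Lemma 2.1, fix a bipartite graph $\Gamma_j$ with both sides equal to $[k_j]^{b_j}$, girth greater than $a_j$, and at least $k_j^{b_j+6}/2$ edges.

**Networks.** A *level-$j$ network* is a layered graph with $N_j$ numbered, vertex-disjoint paths, called its *links*. Each link meets every layer once and has length $\ell_j$. The ends of the links are the *terminals*.

A level-$0$ network consists of $N_0$ disjoint paths, each with $\ell_0=h_0$ unit-weight edges. These are the *level-$0$ edges*.

For $j\ge1$, we omit the subscript on $k,m,b,h$. The network has a sequence of *columns*, each a copy of $[k]^m$. We write a column vertex as $(x,y)$, with *address* $x\in[k]^{m-b}$ and *port* $y\in[k]^b$. Consecutive columns are joined by one of two kinds of stage.

- **A digit stage for $i\in[m]$** contains a fresh, independent level-$(j-1)$ network. Consider the $k^{m+1}$ pairs $(z,z')$, one vertex from each column, that agree outside digit $i$. A fixed numbering assigns a different link to each pair. Unit-weight *wires* join the ends of that link to $z$ and $z'$.
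- **A gadget stage** contains, for each address $x$, a copy of $\Gamma_j$ between the vertices with address $x$ in the two columns. Its edges are *level-$j$ edges*, of weight $w_j=2m(\ell_{j-1}+2)$.

A *block* consists of digit stages for $1,\dots,m$, followed by a gadget stage. The network has $h$ blocks, followed by a *return part* of $hm$ further digit stages, which mirror those of the blocks in reverse order.

**Links.** Consider a stage within a block that changes an address digit. A *switch* is a set of $k$ addresses differing only in that digit. Give every switch of every such stage an independent uniform permutation.

For each address $x$, start a *route* at $(x,\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. In each block, the route draws an independent uniform edge $(y,y')$ of $\Gamma_j$. It changes its address digits according to the permutations, overwrites its port digits with those of $y$, and crosses the gadget from $y$ to $y'$.

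In the return part, the route undoes the permutations and resets its port, ending at $(x,\mathbf 1)$. Different routes have different addresses in every column, so they are vertex-disjoint.

Pair up the starting addresses in a fixed way. Independently select one route from each pair uniformly at random. The selected routes are the links, numbered by their pairs. The terminals depend on these selections but not on the permutations or gadget edges drawn.

**Size.** A link has length $\ell_j=2h_jw_j\le16a_j^6\ell_{j-1}\le a_j^7\ell_{j-1}$. Thus $\ell_R/\ell_j\le a_j^{7/9}$. Let $\Lambda=\alpha\ell_R$. Since $a_R>4\alpha$, and $a_j^{2/9}>4\alpha$ for $j<R$,
$$\Lambda<a_j\ell_j/4\qquad(0\le j\le R).\tag{2}$$
In particular, $\Lambda<a_0^5/4\le(\log n)/96$.

Take one level-$R$ network. It has at most $\ell_R+1$ layers, each of size at most $N_0$, so it has fewer than $n$ vertices. Pad it to $n-1$ vertices and add a hub joined to every vertex by an edge of weight $\Lambda$. This keeps the weighted diameter below $\log n$.

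Let $P$ be the first level-$R$ link, and let $s,t$ be its ends.

**The Input Graphs.** Wires and hub edges are always present. The remaining edges are *variable*. A *pattern* for a link is a subset of its variable edges, specified by their positions along the link. A pattern for a level-$j$ link is *sparse* if it contains at most half of the link's $h_j$ level-$j$ edges.

Independently give each link a uniformly random sparse pattern, and each variable edge a fair coin. For any pattern $B$ for $P$, define $G(B)$ as follows.

1. A variable edge on $P$ is present exactly when it belongs to $B$.
2. Any other variable edge that lies on a link follows the pattern of the highest-level link through it.
3. Every remaining variable edge follows its coin.

Let $T$ be the number of variable edges on $P$, and let $Z_j$ be the set of those of level $j$. Since $T\le\Lambda$, we have $2^T\le n^{1/96}$.

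### 4.2 The Distance Gap

**Lemma 4.2.** *If $B$ contains all variable edges of $P$, then $d_{G(B)}(s,t)\le\ell_R$. If $B$ is sparse, then $d_{G(B)}(s,t)>\Lambda$.*

*Proof.* The first assertion is immediate. Paths through the hub have length at least $2\Lambda$, so the second follows from this claim, which we prove by induction on $j$:

> Suppose a simple path of $G(B)$, of length at most $\Lambda$, lies in a level-$j$ network and joins two distinct terminals. Then they are the ends of one link, and the present variable edges of that link do not form a sparse pattern.

For $j=0$, the path is an entire link.

For $j\ge1$, split the path at column vertices. Each piece is a gadget edge, or passes between two distinct terminals of a level-$(j-1)$ network. In the second case, induction shows that these terminals are the ends of a link whose present edges are not sparse. That link must be part of a level-$j$ link, since otherwise it would follow its own sparse pattern. The piece therefore joins consecutive column vertices of a level-$j$ link.

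Say that a level-$j$ link *owns* the vertices sharing its address in each column. No piece leaves the set owned by a link. The path thus stays with one link $\lambda$ and joins its two ends.

The path can enter and leave a gadget owned by $\lambda$ only at the two ends of $\lambda$'s edge in that gadget. It therefore connects these two vertices inside the gadget. If the edge is absent, the girth bound forces at least $a_j$ edges to be used. If the present edges of $\lambda$ were sparse, the path would have length at least
$$(h_j/2)\,a_jw_j=a_j\ell_j/4>\Lambda,$$
by (2). This is a contradiction. ∎

### 4.3 Hiding One Level

**Lemma 4.3.** *With probability $1-o(1)$ over the construction and the seed, both statements below hold.*

1. *The algorithm is correct on every $G(B)$, and all its views on these graphs have witnesses of size at most $Kn$.*
2. *Let $j\in[R]$ and let $M$ be a machine. Let $\beta$ be a pattern for $P$ with $\beta\cap Z_j=\varnothing$ and $|\beta\cap Z_{j-1}|\le h_{j-1}/2$. The view of $M$ at time $j$ on $G(\beta\cup Y)$, as a function of $Y\subseteq Z_j$, has at most $q_j$ relevant variables.*

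*Proof.* Statement 1 follows from a union bound over the $2^T$ patterns.

Call the construction *balanced* if, at every level $j$, each switch carries at most $3k_j/4$ links. Given all routes, the number of links in a switch has mean $k_j/2$. It is a constant plus a sum of at most $k_j$ independent fair bits. By Hoeffding's inequality, it exceeds $3k_j/4$ with probability at most $e^{-k_j/8}$. There are at most $n$ switches, so the construction is balanced with probability $1-o(1)$.

Now fix the seed and $j,M,\beta$, and omit the subscript on $k,m,b,q,Z$. For a graph $G$ with query pair $(s,t)$, let $W(G)$ be a canonical smallest witness for the view of $M$ at time $j$. If its size exceeds $Kn$, set $W(G)=\varnothing$ instead.

**Step 1: Tracing relevant variables.** Call a sequence of distinct edges $e_1,\dots,e_q$ *traceable in $G$* if, for each $i$,
$$e_i\in W(G-Y_i)\quad\text{for some }Y_i\subseteq\{e_1,\dots,e_{i-1}\}.$$
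Every graph has at most $(2^qKn)^q$ traceable sequences.

Suppose statement 1 holds, but statement 2 fails for $j,M,\beta$. We claim that $G^+=G(\beta\cup Z)$ has a traceable sequence inside $Z$.

Assume that $F=\{e_1,\dots,e_{i-1}\}$ has been found and cannot be extended, where $i\le q$. Then, for every $Y\subseteq F$, the witness $W(G^+-Y)$ avoids $Z\setminus F$. Deleting any edges of $Z\setminus F$ from $G^+-Y$ leaves the view unchanged. Only variables in $F$ can therefore be relevant, a contradiction.

**Step 2: Disguising $P$.** Define $G^-$ by discarding the patterns of all links of level at least $j$ contained in $P$, including $P$ itself. Each variable edge follows the pattern of the highest remaining link through it, or its coin if there is none.

Condition on all routes and selections. Let $\mathcal A$ be the event that the following agree with $\beta\cup Z$:

- the patterns of the level-$(j-1)$ links in $P$;
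- the coins of the edges of $P$ of level at least $j$.

By the assumption on $\beta$, each required pattern is sparse. Hence $\Pr[\mathcal A]\ge2^{-T}$.

The graph $G^+$ does not depend on these patterns and coins, and $G^-=G^+$ when $\mathcal A$ occurs. Let $\mathcal E(G)$ be the event that the construction is balanced and $G$ has a traceable sequence inside $Z$. We conclude that
$$\Pr[\mathcal E(G^+)]\le2^T\Pr[\mathcal E(G^-)].\tag{3}$$

**Step 3: Using the hidden routes.** To bound the right side, condition instead on:

- all selections, patterns and coins;
- the routes of all links except the level-$j$ links contained in $P$.

Here a route is recorded as its sequence of column vertices in its own network. Which level-$j$ links lie in $P$ is determined at higher levels, independently of their own routes. We do not condition on unselected routes.

These data determine $G^-$, $s$ and $t$, and hence all traceable sequences. We may assume that the revealed links use at most $3k/4$ outputs of each level-$j$ switch, since otherwise the construction is not balanced.

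Each level-$j$ network contains exactly one link of $P$. Its switch permutations remain independent, and each is uniform subject to its revealed values. Thus, given the earlier moves of $P$, each new address digit is uniform among at least $k/4$ values. Every block rewrites all $m-b$ address digits and draws a fresh edge of $\Gamma_j$.

It follows that, conditional on all earlier blocks, a block uses any specified level-$j$ edge with probability at most
$$p=\left(\frac4k\right)^{m-b}\frac{2}{k^{b+6}}\le\frac{2^{2m+1}}{nk^3}.$$
Exposing blocks in their order along $P$, we see that any $q$ specified edges all lie in $Z$ with probability at most $p^q$. Claim 4.1 now gives
$$\Pr[\mathcal E(G^-)]\le(2^qKnp)^q\le k^{-q}\le n^{-a_j/2}\le n^{-C-2}.$$

There are at most $Rn^C2^T$ choices of $j,M,\beta$. By (3), their total failure probability is at most $R\,2^{2T}n^{-2}=o(1)$. ∎

### 4.4 The Final Proof

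Fix a construction and seed satisfying Lemma 4.3.

**Lemma 4.4.** *Let $0\le j\le R$. For every machine and every assignment to the variables outside $Z_j$, its view at time $j$ has at most $q_j$ relevant variables in $Z_j$.*

*Proof.* At time $0$, a machine holds at most one edge.

Suppose the statement holds for $j-1$ but fails for $j$, at machine $M$ and assignment $\beta$. Choose $q_j+1$ relevant variables. For each one, choose two inputs extending $\beta$ that differ only in this variable and give $M$ different views. Choose also a sender whose round-$j$ message to $M$ differs between them.

At each of these $2(q_j+1)$ inputs, fix the variables outside $Z_{j-1}$. By induction, the chosen sender's view at time $j-1$ then depends on at most $q_{j-1}$ variables of $Z_{j-1}$. Let $U$ be the union of these sets. Since $a_{j-1}=a_j^{10}$,
$$|U|\le2(q_j+1)q_{j-1}\le h_{j-1}/2.$$

Obtain $\beta'$ from $\beta$ by deleting all edges of $Z_{j-1}\setminus U$. This preserves each chosen sender's view on both of its chosen inputs. All $q_j+1$ variables therefore remain relevant to $M$ under $\beta'$. This contradicts statement 2 of Lemma 4.3. ∎

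*Proof of Theorem 1.* When all edges of $P$ are present, the output is at most $\alpha\ell_R=\Lambda$. By Lemma 4.4, we can delete all but $q_R\le h_R/2$ edges of $Z_R$ without changing the output machine's final view. The resulting pattern is sparse, so the distance exceeds $\Lambda$ by Lemma 4.2. The algorithm is wrong on this input, contradicting Lemma 4.3. Hence (1) is false. ∎

*Remark.* The proof uses only $K\le k_1$ and no bound on memory. Thus, for constants $R$, $\alpha$ and $C$, it even rules out witnesses of size $n^{1+\eta}$, for some constant $\eta>0$.

## 5 The Heterogeneous MPC Model

### 5.1 Witnessed Algorithms

**Construction.** Set
$$\alpha=\lceil(\log n)^{1-\varepsilon}\rceil,\qquad H=\left\lfloor\sqrt{\frac{\log n}{12\alpha}}\right\rfloor,\qquad D=32^H,\qquad \nu=\left\lfloor\frac n{\log^2n}\right\rfloor.$$
Then $H=(\log n)^{\Omega(1)}$, and both $K$ and $n/\nu$ are at most $2^H$. We may assume that the algorithm uses $R\le H$ rounds.

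Take layers $V_0,\dots,V_H$ of size $\nu$. Form $G_0$ by joining vertices in consecutive layers independently with probability $D/\nu$. Choose independent uniform vertices $p_i\in V_i$, and let $P=(p_0,\dots,p_H)$, $s=p_0$ and $t=p_H$.

For $B\subseteq[H]$, the graph $G(B)$ contains $G_0$ and the edges $\{p_{i-1},p_i\}$ with $i\in B$. Also join each layer vertex to a hub by a private path of $\alpha H$ edges, and attach leftover vertices directly to the hub. This gives an unweighted $n$-vertex graph of diameter at most $\log n$.

With probability $1-o(1)$, each vertex of $G_0$ has at most $2D$ neighbours in each adjacent layer. Balls of radius $\alpha H$ in $G_0$ then have at most $(4D+1)^{\alpha H}\le\sqrt n$ vertices. So, with probability $1-o(1)$, the $p_i$ are pairwise more than $\alpha H$ apart in $G_0$.

In that case $G_0$ contains no edge of $P$, and $d_{G(B)}(s,t)>\alpha H$ for every $B\ne[H]$. By a union bound, we may also assume that the algorithm is correct and has the required witnesses on all $2^H$ graphs.

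A *run* of $B$ is a maximal interval contained in $B$. It is *inner* if it contains neither $1$ nor $H$. Let $c=\lceil(C+1)/(1-\gamma)\rceil$.

**Lemma 5.1.** *With probability $1-o(1)$, for every $B\subseteq[H]$, every view, as a function of the subsets of $B$, has relevant variables in at most $c+1$ runs of $B$.*

*Proof.* Fix $B$ and $u$ of its inner runs, with $\ell$ edges in total. Let $S$ be the corresponding tuple of subpaths, and condition on the seed and the other vertices of $P$. Suppose each graph $G$ determines a set $\mathcal T(G)$ of at most $\tau$ candidates for $S$. Then
$$\Pr[S\in\mathcal T(G(B))]\le\left(\frac\nu D\right)^\ell\frac\tau{\nu^{\ell+u}}=\frac\tau{D^\ell\nu^u}.\tag{4}$$
Indeed, the graph obtained without planting $S$ is independent of $S$, which has $\nu^{\ell+u}$ equally likely values. That graph contains $S$ with probability $(D/\nu)^\ell$. Conditional on $S$ and this event, it is distributed as $G(B)$.

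Choose the sets $W_0(G)$ and $W_M(G)$ of Definition 1.1 canonically, taking them empty if they do not exist. In both applications of (4), set $\mathcal T(G)=\varnothing$ if some layer vertex has more than $3D$ neighbours in an adjacent layer.

*The common witness.* At most $Kn(3D)^{\ell-1}$ candidates for one run meet $W_0(G)$. By (4), that run meets $W_0(G(B))$ with probability at most $Kn3^H/(D\nu)\le(3/8)^H$. There are at most $2^HH(H+1)$ choices of $B$, run and time. With probability $1-o(1)$, therefore, $W_0$ never meets an inner run.

*The individual witnesses.* Call inner runs $I_1,\dots,I_c$ *traceable* if each $I_i$ meets $W_M(G(B)-Y_i)$ for some $Y_i\subseteq B\setminus(I_i\cup\dots\cup I_c)$. We can list the candidates by successively choosing $Y_i$, a witness edge, and its extension to a subpath. Thus
$$\tau\le(2^HKn^\gamma)^c(3D)^\ell.$$
By (4), the runs are traceable with probability at most $n^{-(1-\gamma)c+o(1)}$. There are $n^{C+o(1)}$ choices of machine, time, $B$ and runs. With probability $1-o(1)$, none is traceable.

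Now let $F$ be the union of the at most two runs of $B$ that are not inner. Suppose the witness on $G(B\setminus Y)$ meets $B\setminus F$ for some $Y\subseteq F$. It meets an inner run of $B\setminus Y$, and must do so through $W_M$. Add that run to $F$ and repeat.

There are at most $c-1$ additions, since $c$ additions would be traceable. When the process stops, the definition of a witness shows that only variables in $F$ are relevant. ∎

*Proof of Theorem 2.* Consider views as functions of all $H$ variables. At time $0$, each has at most one relevant variable. We claim that a bound of $L$ at one time implies a bound of $(c+2)^2L$ at the next.

Otherwise, some view has $c+2$ relevant variables whose positions are pairwise at least $(c+2)L$ apart. For each, choose an incoming message to which it is relevant. Let $B$ be the set of all variables relevant to these messages.

Since $|B|\le(c+2)L$, the chosen variables lie in different runs of $B$. They remain relevant when the variables outside $B$ are set to absent, because the chosen messages do not change. This contradicts Lemma 5.1.

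The output is at most $\alpha H$ on $G([H])$ and exceeds $\alpha H$ when any one planted edge is deleted. All $H$ variables are therefore relevant to it. Hence $(c+2)^{2R}\ge H$, and $R=\Omega(\log\log n)$. ∎

### 5.2 Arbitrary Algorithms

*Proof of Theorem 4.* **Lower bound.** Suppose $\alpha$-approximate APSP takes $R\ge1$ rounds, where $\alpha\le(\log n)^{1-\varepsilon}$. Apply Conjecture 1.2 with $\beta=\varepsilon/3$, and set $n=\lceil N/Q^2\rceil$ and $h=\lfloor(\log N)^{\varepsilon/3}\rfloor$.

Identify cycle vertices whose identifiers agree modulo $n$. The quotient graph has $n$ vertices and maximum degree at most $2Q^2$. Run APSP on it, using the helper as the large machine.

For each class, consider the classes at estimated distance at most $\alpha h$. They include all classes at distance at most $h$, and there are at most $(2Q^2+1)^{\alpha h}=N^{o(1)}$ of them. By sorting, collect all cycle edges incident to these classes on a small machine. Every cycle vertex now has its radius-$h$ neighbourhood on one machine.

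Let $i=\lfloor(\log h)/2\rfloor$. Locally simulate $i$ repetitions of finding a maximal independent set and bypassing all other vertices. This needs radius $O(3^i\log^*N)\le h$, and shrinks each cycle by a factor between $2^i$ and $3^i$.

Repeat the whole procedure $\lceil2(\log Q)/i\rceil$ times, with the same $n$. Each cycle still has $N^{1-o(1)}$ vertices, and the instance now fits on the helper. We have used $O(R\log Q/\log\log N)$ rounds, so $R=o(\log\log n)$ contradicts the conjecture.

**Upper bound.** As in the proof of [CQ26, Theorem 2], we may assume, at a constant loss in stretch, that $G$ is connected and has $\tilde O(n^{1+\gamma/2})$ edges.

We use [CQ26, Lemma 4.2]. Its input is the $n^{\gamma/4}$ nearest vertices of every vertex under an $a$-approximate distance estimate. In $O(\log a+\log\log n)$ rounds, it builds a weighted edge set $E'$ and a graph $F$ on $\tilde O(n^{1-\gamma/4})$ vertices, stored on the large machine, such that
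$$\min\Big\{\omega_{E'}(u,v),\ \min_{x,y}\big(\omega_{E'}(u,x)+d_F(x,y)+\omega_{E'}(y,v)\big)\Big\}$$
is an $O(1)$-approximation of $d_G(u,v)$.

To supply the input, put an $O(\log n)$-spanner on the large machine and compute its distance labels with parameter $\lceil\log n\rceil$. The labels occupy $\tilde O(n)$ words, so they can be sent to the small machines. These evaluate all pairs and sort the results, giving $a=O(\log^2n)$ in $O(1)$ rounds.

After applying the lemma, compute labels for $F$ with parameter $\lceil4/\gamma\rceil$. These also occupy $\tilde O(n)$ words. The small machines use them in place of $d_F$ to evaluate the displayed expression for all pairs in $O(1)$ rounds. ∎

## 6 Matching Witnessed Algorithms

Throughout this section, $G$ has weighted diameter at most $\log n$. Let $L=\lceil\log^3n\rceil$, and treat values above $L$ as infinite. Matrix products are min-plus products.

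### 6.1 A Sufficient Condition

We compute with Boolean *facts*. A number is represented by the true facts of the form "the value is at most $z$", for integers $0\le z\le L$. The initial facts describe edge weights. There is also a public *board*.

In one *step*, each machine receives the true facts from a family determined by the seed and the board. It then performs one of two operations.

- **Derive:** Evaluate new facts. Each is an OR of ANDs of at most $\mathrm{polylog}(n)$ facts from the family, with the formula determined by the seed and the board.
- **Post:** Select some received facts and write a result on the board. The result must be unchanged if any unselected facts are withheld.

Matrix products and minima of polynomially many numbers take $O(1)$ derive steps. To post a number, select its strongest true fact, if there is one.

**Lemma 6.1.** *Consider $O(\log\log\log n)$ steps involving polynomially many machines and potential facts. Suppose that w.h.p. each machine receives and derives $\tilde O(n)$ true facts, and that $\tilde O(n)$ facts are selected and $\tilde O(n)$ words are posted in total. Then the computation has a witnessed near-linear implementation with $O(1)$ rounds per step.*

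*Proof.* Give each potential fact a dedicated relay tree of constant depth. Collect posts on one machine, and distribute each word of the board through its own relay tree.

Assign to each true fact a set of edges underlying one derivation of it. These sets grow by a polylogarithmic factor per step, so they have size $(\log n)^{O(\log\log\log n)}$. Let $W_0$ be their union over all selected facts.

Consider a subgraph of $G$ containing $W_0$. By induction on the steps, no false fact becomes true, every fact whose assigned edges survive remains true, and every post is unchanged.

A view consists of board words and $\tilde O(n)$ true facts. Adding the edges assigned to those facts to $W_0$ gives a witness of size $n\,2^{(\log n)^{o(1)}}$. ∎

### 6.2 Improving the Approximation

**Lemma 6.2.** *Let $\delta$ be an $a$-approximate distance estimate, with $a\le\log n$, and let $3\le h\le\log n$ be an integer. An $O(h)$-approximate estimate can be computed w.h.p. in*
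$$O\big(1+\log(a\log\log n)/\log h\big)$$
*steps, within the size bounds of Lemma 6.1.*

*Proof.* **Part 1: Build a hopset.** Sample $A'\subseteq V$ with probability $n^{-1/3}$ per vertex. Post $\delta(u,A')=\min_{v\in A'}\delta(u,v)$ for every $u$. W.h.p., each set
$$S(u)=\{v:\delta(u,v)<\delta(u,A')\}$$
has size $O(n^{1/3}\log n)$.

Membership in $S(u)$ is a fact, so a machine can receive the induced graph $G[S(u)]$ in $O(1)$ steps. Derive
$$X_0(u,v)=\min\{\omega(u,v),\ d_{G[S(u)]}(u,v)\},$$
where the second term is infinite if either vertex is outside $S(u)$. If $d(u,v)<d(u,A')/a$, a shortest $u$–$v$ path lies in $S(u)$, so $X_0(u,v)=d(u,v)$.

Let $A$ be the union of $A'$ and a fresh sample of rate $n^{-1/h}$. W.h.p., $|A|=O(n^{1-1/h})$. Write $r(u)=d(u,A)$.

Suppose $d(u,v)\le r(u)$. Every $x$ on a shortest $u$–$v$ path satisfies $d(x,v)\le r(x)\le d(x,A')$. Hence one shortcut and one graph edge advance at least $d(x,v)/a$ along the path. It follows that $X_0^\beta(u,v)=d(u,v)$ for some $\beta=O(a\log\log n)$.

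**Part 2: Find the nearest vertices.** For a power $X$ of $X_0$, let $\rho_X(u)=\min_{v\in A}X(u,v)$. Let $\overline X$ retain only the entries with $X(u,v)<\rho_X(u)$. Since $X$ is independent of the fresh sample, each row of $\overline X$ has $O(n^{1/h}\log n)$ entries w.h.p.

In an $h$-hop walk, replace the suffix starting at the first discarded entry by one hop to $A$. This does not increase the length. Since every entry leading into $A$ is discarded, we obtain two facts:

- $\rho_{X^h}(u)$ is the minimum, over walks from $u$ of at most $h-1$ hops in $\overline X$, of the walk's length plus $\rho_X$ at its endpoint.
- Each entry of $\overline{X^h}$ is realised by a walk of at most $h$ hops in $\overline X$.

Post $\rho_X$ and colour ordered vertex pairs randomly with $\lceil n^{1/h}\rceil$ colours. For each vertex $u$ and each sequence of $h$ colours, give one machine the entries of $\overline X$ with those colours. There are at most $n^3$ such machines, and each receives $\tilde O(n)$ facts w.h.p.

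Each machine evaluates the walks starting at its vertex $u$. Taking minima, posting $\rho_{X^h}$ and filtering yields $\overline{X^h}$ in $O(1)$ steps. After $\lceil\log_h\beta\rceil$ repetitions, we know every $r(u)$ and every distance $d(u,v)<r(u)$.

**Part 3: Build a skeleton graph.** Derive
$$Y(u,v)=\min\{d(u,x)+\omega(x,v):\ x=u\text{ or }d(u,x)<r(u)\}.$$
This equals $d(u,v)$ whenever $d(u,v)\le r(u)$. For each $u$, post the first vertex $p(u)\in A$ with $Y(u,p(u))\le r(u)$.

The skeleton graph has vertex set $A$. For each $x,y$, it has an edge $\{p(x),p(y)\}$ of weight $r(x)+Y(x,y)+r(y)$, keeping the lightest parallel edge. It does not shorten distances.

Suppose $d=d(u,v)>r(u)$. Along a shortest path, set $u_0=u$. Let $u_{i+1}$ be the first later vertex at distance at least $r(u_i)$ from $u_i$, or $v$ if there is none. Stop at $v$. Then $Y(u_i,u_{i+1})=d(u_i,u_{i+1})$.

All but the last two radii $r(u_i)$ sum to at most $d$, and each of the last two is at most $2d$. Thus $r(u)+r(v)$ plus the skeleton distance from $p(u)$ to $p(v)$ is at most
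$$d+2\sum_i r(u_i)\le11d.$$

**Part 4: Post a sparse approximation of the skeleton.** For each $z\le L$ in parallel, consider the unweighted graph of skeleton edges of weight at most $z$. Choose a random ranking $\pi:A\to[|A|]$. Post the lowest-ranked vertex $c(y)$ in each closed neighbourhood. W.h.p., $y$ has degree $O(|A|\log n/\pi(c(y)))$.

An edge $\{y,y'\}$ has *class $i$* if
$$2^i\le\max\{\pi(c(y)),\pi(c(y'))\}<2^{i+1}.$$
There are $\tilde O(|A|^2/2^i)$ such edges. Their images $\{c(y),c(y')\}$ involve fewer than $2^{i+1}$ vertices.

Hash the distinct non-loop images to $\lceil|A|/2^i\rceil$ machines. Each receives $\tilde O(n)$ images w.h.p., runs the greedy spanner algorithm in a fixed order, and posts the kept edges. Withholding rejected edges does not change the result, so this is a valid post. Each class contributes $O(|A|^{1+1/h})=O(n)$ edges.

Let $F$ contain, over all $z$, the kept edges with weight $3z$ and the edges $\{y,c(y)\}$ with weight $z$. It does not shorten distances. It spans a skeleton edge of weight $z$ by a path of length at most $2z+3z(2h-1)\le6hz$. Therefore
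$$\delta'(u,v)=\min\{Y(u,v),\ r(u)+d_F(p(u),p(v))+r(v)\}$$
is a $66h$-approximation. ∎

### 6.3 The Final Proof

*Proof of Theorem 3.* In the near-linear regime, start with $\delta(u,v)=\lfloor\log n\rfloor$ for $u\ne v$ and $\delta(u,u)=0$. This is an $a$-approximation with $a=\log n$.

While $a>\log\log n$, apply Lemma 6.2 with $h=\lceil\sqrt a\rceil$. Each application takes $O(1)$ steps and replaces $a$ by $O(\sqrt a)$, so there are $O(\log\log\log n)$ applications. A final application with $h=3$ takes $O(\log\log\log n)$ steps and gives a constant ratio. Lemma 6.1 completes this case.

In the heterogeneous regime, square the weight matrix $\lceil\log\log n\rceil$ times. Use one machine per vertex triple, and constant-depth trees of small machines for minima and relaying. No board is needed. Each squaring at most doubles the number of edges underlying a fact, so every view has a witness of $\tilde O(n^\gamma)$ edges. Shortest paths have at most $\log n$ edges, so the result is exact. ∎
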